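# Quantile Regression with Semiparametric Correlated Effects: When Two Periods Suffice for Root-N Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately individual heterogeneity must be modeled for panel quantile regression to attain the parametric rate. The model is linear at every quantile, with coefficient functions of smoothness $r>1$, bounded regressors, serially independent ranks and sufficiently many moments. The individual effect is a location shift $g(z_i)+a_i$, where $g$ is an $s$-smooth function of $d$ observables and $a_i$ is unobserved with scale $\sigma\le1$. Under rank and design conditions, the minimax rate for the quantile coefficients is, up to a power of $\log N$,
$$(NT)^{-1/2}+\min\{T^{-1/2},\ \sigma+(NT)^{-s/(2s+d)}\}^{r}.$$
For fixed $T\ge2$, uniform root-$N$ estimation is possible if and only if $s\ge d/(2(r-1))$ and $\sigma=O(N^{-1/(2r)})$. The upper bound is attained by a new estimator. Given $n$ two-period blocks and an out-of-sample predictor of the effects with $L^r$ error $\eta$ and bounded higher moments, its error is of order $n^{-1/2}+\eta^r$. It is asymptotically normal when the second term is negligible. It needs no parametric error distribution, and two periods suffice for every $r$.

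JEL: C14, C21, C23
Keywords: Panel Data, Quantile Regression, Correlated Effects, Incidental Parameters, Minimax Rates

## 1. Introduction

Large micro panels record a great deal about each individual but often cover few periods. It is then tempting to predict individual heterogeneity from observables instead of estimating it person by person. This paper asks how good that prediction has to be when the goal is a quantile regression.

The question comes from Harding and Lamarche (2015). They write the individual effect as a flexible function $g$ of the covariate history plus a residual $a_i$. They fit $g$ by splines and, following Koenker (2004) and Lamarche (2010), shrink $a_i$ with an $\ell_1$ penalty. The method is meant to steer between omitted heterogeneity and incidental parameter bias when $T$ is small. Their theory, however, treats a parametric $g$ and lets $T$ grow faster than $N$. It leaves open what any such compromise can deliver in a short panel.

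We answer this question when the effect is a location shift, the quantile model is linear at all quantiles, and the ranks are independent over time. We also impose bounded regressors and moment, rank and design conditions. The decisive quantity is the smoothness $r$ of the coefficients as functions of the quantile index.

Our first result is an estimator that converts a prediction error $\eta$ for the individual effects into an additional estimation error of order $\eta^r$. The predictor must be computed from other observations, but it may be biased, and its errors may depend on the regressors. The familiar requirement that a first stage converge faster than $N^{-1/4}$ (Chernozhukov et al. 2018) is thereby relaxed to $N^{-1/(2r)}$ when $r>2$. If the coefficients are infinitely differentiable and all moments exist, any polynomial first-stage rate yields root-$N$ normal inference with $T=2$.

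Our second result is that no estimator improves on the exponent $r$. We obtain the minimax rate up to logarithms, jointly in $N$, $T$, the smoothness and dimension of $g$, and the scale of $a_i$. For fixed $T$ we obtain the exact condition for root-$N$ estimation. Smoothness across quantiles can offset any fixed dimension of $g$. It cannot offset a residual effect of fixed scale, which rules out every uniform polynomial rate, even if $a_i$ is independent of the covariates.

Most distribution theory for panel quantile regression needs a long panel. Kato, Galvao and Montes-Rojas (2012) take $T$ much larger than $N$. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) reach $N=o(T^3)$ by bias correction, in models that restrict only one quantile. For short panels, Canay (2011) proves identification by deconvolution, Arellano and Bonhomme (2016) model the conditional distribution of the effect, and Khan and Tamer (2026) estimate a slope that is common to all quantiles. To our knowledge, neither the rate above nor the root-$N$ condition was known.

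The estimator builds on several existing ideas. Expansions in a small error go back at least to Chesher (1991). Evdokimov and Zeleneev (2026) carry them to any order for differentiable moment functions, and note that this excludes quantile moments. Higher-order orthogonality is developed by Mackey, Syrgkanis and Zadik (2018). Bonhomme, Jochmans and Weidner (2024) obtain it from a specified likelihood, and Bonhomme, Jochmans, Newey and Weidner (2026) from U-statistics in independent copies of the data. Jin, Mackey and Syrgkanis (2025) use estimated cumulants for this purpose in a partially linear model. Our cumulant recursion is the repeated-measurement identity of Kotlarski (1967) and Hausman, Newey, Ichimura and Powell (1991). Observation-specific quantile levels appear in Arellano and Bonhomme (2017).

The new difficulty is that the correction depends on derivatives of an unknown density. These cannot be estimated at the parametric rate, and they are distorted by the same heterogeneity that is to be removed. We show that feeding the estimate back into its own correction halves the error at each step until the optimal rate is reached.

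The lower bound combines oscillating alternatives, as in Carroll and Hall (1988), with moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999). A parity argument keeps the alternatives exactly inside the linear quantile model. Thresholds of a similar form arise for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova 2021).

Section 2 presents the model and the estimator, Section 3 gives the results, and Section 4 concludes. Formal assumptions and proofs are in the Appendix.

## 2. Models and Estimators

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$, let
$$y_{it}=x_{it}'\beta(u_{it})+w_i'\delta(u_{it})+\alpha_i=v_{it}'\theta(u_{it})+\alpha_i, \tag{2.1}$$
$$\alpha_i=g(z_i)+a_i. \tag{2.2}$$
Here $v_{it}=(x_{it}',w_i')'$ lies in a compact set $\mathcal V\subset\mathbb R^p$, and $\theta=(\beta',\delta')'$. The time-invariant vector $w_i$ includes a constant, and $z_i\in[0,1]^d$ is observed. The ranks $u_{it}$ are i.i.d. uniform and independent of the covariates and effects. The map $u\mapsto v'\theta(u)$ is nondecreasing, so $v_{it}'\theta(\tau)+\alpha_i$ is the conditional $\tau$-quantile.

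We normalize $\int_0^1\delta(u)\,du=0$, which places the average effect of $w_i$ inside $\alpha_i$. Thus we estimate $\beta(\tau)$ and the variation of time-invariant effects across quantiles, without requiring $w_i$ to be unrelated to $\alpha_i$. We do not estimate the average effect of $w_i$.

The quantiles of interest form a compact interval $I\subset(0,1)$. On a slightly larger interval $I^+$, $\theta$ has Hölder smoothness $r>1$. Throughout, $q$ is the largest integer strictly below $r$.

**Example 1.** Let $z_i=(x_{i1}',\dots,x_{iT}')'$ and let $w_i$ contain time averages of the regressors. This is the specification of Harding and Lamarche (2015), with the nonparametric part of the correlated effect common to all quantiles. The parametric part varies by quantile, as in Abrevaya and Dahl (2008).

**Example 2.** With $g=0$ and $a_i$ arbitrarily related to the regressors, (2.1) is the fixed effects model of Koenker (2004) and Canay (2011).

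**Example 3.** A linear location-scale model with Gaussian or logistic errors, and scale bounded away from zero, meets our conditions on $\theta$ for every $r$.

### 2.1. Estimation procedures

Choose $n$ disjoint *pairs*, each made of two periods of one individual. Index them by $\ell$, and relabel the two periods $t=1,2$. Let $\hat\alpha_\ell$ be a *pilot* estimate of the effect in pair $\ell$, computed without any of the $2n$ paired outcomes. It might be a regression fitted to other individuals, a mean over other periods, or a shrinkage combination of the two. Write
$$Y_{\ell t}=y_{\ell t}-\hat\alpha_\ell=e_{\ell t}+\eta_\ell,\qquad e_{\ell t}=v_{\ell t}'\theta(u_{\ell t}),\qquad \eta_\ell=\alpha_\ell-\hat\alpha_\ell,$$
and let $\mathbb E_nf=n^{-1}\sum_{\ell=1}^n\sum_{t=1}^2f_{\ell t}$.

Let $F(\cdot|v)$ be the distribution function of $v'\theta(U)$ for uniform $U$. Given $v$ and $\eta$, the event $Y\le v'\theta(\tau)$ has probability
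$$F(v'\theta(\tau)-\eta\,|\,v)=\tau+\sum_{k=1}^q\frac{(-\eta)^k}{k!}D_k\big(v;\gamma(\theta,\tau)\big)+O(|\eta|^r). \tag{2.3}$$
Here $\gamma(\theta,\tau)=(\theta^{(1)}(\tau),\dots,\theta^{(q)}(\tau))$. The function $D_k(v;\gamma)$ is the $k$-th derivative of the inverse of a function whose derivatives are $v'\gamma_1,\dots,v'\gamma_k$. For instance, $D_1=1/v'\gamma_1$ and $D_2=-v'\gamma_2/(v'\gamma_1)^3$. The pilot error therefore moves each observation to a different quantile level. We estimate that level in two steps.

*Step 1: powers of the pilot error.* The $k$-th cumulant $\kappa_k(v)$ of $v'\theta(U)$ is a polynomial of degree at most $k$ in $v$. Let $\mu(v)$ be a vector of monomials that includes the coordinates of $v$ and is a basis for the polynomials of degree at most $q$ on $\mathcal V$. Then $\kappa_1(v)=x'\xi_1$ with $\xi_1=\int_0^1\beta(u)\,du$, and $\kappa_k(v)=\mu(v)'\xi_k$ for $2\le k\le q$.

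Put $R_{\ell t}=Y_{\ell t}-x_{\ell t}'\xi_1$ and
$$W_{k,\ell t}=R_{\ell t}^{k-1}(R_{\ell t}-R_{\ell,3-t})-\sum_{j=2}^{k-1}\binom{k-1}{j-1}\kappa_j(v_{\ell t})R_{\ell t}^{k-j}. \tag{2.4}$$
By Lemma 1, $W_{k,\ell t}$ has mean $\kappa_k(v_{\ell t})$ whatever the value of $\eta_\ell$. Estimate $\xi_1$ by least squares in differences. Then, for $k=2,\dots,q$ in turn, regress $W_k$, evaluated at the earlier estimates, on $\mu(v)$. The resulting $\hat\xi$ solves $\sum_\ell m_\ell(\hat\xi)=0$, where $m_\ell(\xi)$ stacks
$$(x_{\ell1}-x_{\ell2})(R_{\ell1}-R_{\ell2})\quad\text{and}\quad\sum_t\mu(v_{\ell t})\{W_{k,\ell t}-\mu(v_{\ell t})'\xi_k\},\quad k=2,\dots,q.$$

Define the Appell polynomials $A_k$ by
$$\exp\Big(\lambda y-\sum_{j=1}^q\kappa_j(v)\frac{\lambda^j}{j!}\Big)=\sum_{k\ge0}A_k(y,v;\xi)\frac{\lambda^k}{k!}.$$
Thus $A_1=R$, $A_2=R^2-\kappa_2$ and $A_3=R^3-3\kappa_2R-\kappa_3$. By Lemma 1, $A_k(Y,v;\xi)$ is unbiased for $\eta^k$ when $k\le q$. This suggests the level shift
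$$S(y,v;\gamma,\xi)=\sum_{k=1}^q\frac{(-1)^k}{k!}D_k(v;\gamma)A_k(y,v;\xi).$$

*Step 2: iterated quantile regression.* Let $L$ be the known bound in Assumption 2. Let $\Theta$ be the compact convex set of functions $\vartheta:I\to\mathbb R^p$ with Hölder norm $\|\vartheta\|_r\le L$ and $v'\vartheta^{(1)}\ge1/L$ for all $v\in\mathcal V$. For $\vartheta\in\Theta$, let
$$b(\tau;\vartheta)\in\operatorname*{argmin}_{|b|_\infty\le L+1}\ \mathbb E_n\,\rho_{\tau+S(Y,v;\gamma(\vartheta,\tau),\hat\xi)}(Y-v'b), \tag{2.5}$$
where $\rho_c(e)=e(c-1\{e\le0\})$. This loss is convex for every real $c$, and (2.5) is a linear program.

Take a finite grid $I_n\subset I$ with a point within $1/n$ of every $\tau\in I$. Starting from any $\vartheta_0\in\Theta$, set
$$\vartheta_j\in\operatorname*{argmin}_{\vartheta\in\Theta}\ \max_{\tau\in I_n}|\vartheta(\tau)-b(\tau;\vartheta_{j-1})|,\qquad j=1,\dots,\lceil\log_2n\rceil. \tag{2.6}$$
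With $\hat\vartheta$ the last iterate, the estimator is $\hat\theta(\tau)=b(\tau;\hat\vartheta)$. Any measurable choice of minimizers is allowed. Every step is a convex problem. Given the pilot, the procedure uses $r$ and $L$, but no bandwidth and no knowledge of the pilot's accuracy.

### 2.2. Inference

Fix $\tau$ and let $\hat\gamma=\gamma(\hat\vartheta,\tau)$ and $\hat S=S(Y,v;\hat\gamma,\hat\xi)$. Define
$$\hat H=\mathbb E_n\,vv'D_1(v;\hat\gamma),\qquad \hat\Gamma=\mathbb E_n\,v\,\frac{\partial\hat S}{\partial\xi'},\qquad \hat J=-\frac1n\sum_\ell\frac{\partial m_\ell(\hat\xi)}{\partial\xi'}.$$
The covariance estimator is $\hat\Omega=n^{-1}\sum_\ell\hat\psi_\ell\hat\psi_\ell'$, where
$$\hat\psi_\ell=-\hat H^{-1}\Big[\sum_tv_{\ell t}\big(1\{Y_{\ell t}\le v_{\ell t}'\hat\theta(\tau)\}-\tau-\hat S_{\ell t}\big)-\hat\Gamma\hat J^{-1}m_\ell(\hat\xi)\Big].$$

## 3. Asymptotic Error and Minimax Rates

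The first two results do not use (2.2). Measure the pilot error by
$$\bar\eta=\Big(n^{-1}\sum_\ell|\eta_\ell|^r\Big)^{1/r}.$$
Let $\mathcal F$ be generated by the covariates, the effects and the ranks outside the pairs. Let $\mathcal E_M\in\mathcal F$ be the event that $n^{-1}\sum_\ell|\eta_\ell|^{4q}\le M$ and that the matrices
$$n^{-1}\sum_\ell(x_{\ell1}-x_{\ell2})(x_{\ell1}-x_{\ell2})'\quad\text{and}\quad\mathbb E_n\,\mu(v)\mu(v)'$$
have eigenvalues at least $1/M$.

**THEOREM 1.** *Under Assumptions 1–3 in the Appendix, for every $M$ and $\varepsilon>0$ there is a constant $C$ such that, for all $n$, on $\mathcal E_M$,*
$$\Pr\Big(\sup_{\tau\in I}|\hat\theta(\tau)-\theta(\tau)|>C\,(n^{-1/2}+\bar\eta^{\,r})\ \Big|\ \mathcal F\Big)\le\varepsilon.$$

**THEOREM 2.** *Under Assumptions 1–3, suppose that $n\to\infty$, that $\Pr(\mathcal E_M)\to1$ for some $M$, and that $\bar\eta=o_p(n^{-1/(2r)})$. Then for each $\tau\in I$,*
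$$\sqrt n\,(\hat\theta(\tau)-\theta(\tau))=n^{-1/2}\sum_\ell\psi_\ell+o_p(1),\qquad \sqrt n\,\hat\Omega^{-1/2}(\hat\theta(\tau)-\theta(\tau))\rightsquigarrow\mathcal N(0,\mathrm{Id}).$$
*Given the covariates, the $\psi_\ell$, defined in (A.6), are independent and centered. They involve neither the pilot nor the effects.*

When $T=2$ one can fit the pilot on half of the individuals and estimate on the other half. Since $\psi_\ell$ does not involve the pilot, the halves can then be exchanged and the estimates averaged.

For the minimax result, let $\mathcal P(\sigma)$, with $0\le\sigma\le1$, be the class of models (2.1)–(2.2) that satisfy Assumptions 1, 2 and 4. In this class individuals are i.i.d., the design is nondegenerate, $g$ has Hölder smoothness $s$, and $E|a_i|^{4q}\le\sigma^{4q}$. The dependence of $a_i$ on the covariates is unrestricted. Put
$$\eta_*=\min\{T^{-1/2},\ \sigma+(NT)^{-s/(2s+d)}\}.$$

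**THEOREM 3.** *Let $L$ be sufficiently large. The following hold for all $T\ge2$ and $\sigma\in[0,1]$, with constants that do not depend on $N$, $T$ or $\sigma$.*

*(a) There is a choice of pairs with $n\ge NT/10$, and of a pilot that depends on $(s,\sigma)$, with the following property. For every $\varepsilon>0$ there are $C$ and $N_0$ such that, for $N\ge N_0$,*
$$\sup_{\mathcal P(\sigma)}\Pr\Big(\sup_{\tau\in I}|\hat\theta(\tau)-\theta(\tau)|>C\{(NT)^{-1/2}+\eta_*^r\}\Big)\le\varepsilon.$$

*(b) Let $\beta_1$ be the coefficient of a time-varying regressor. There is $c>0$ such that, for $N\ge3$, every $\tau\in I$ and every estimator $\tilde\beta_1$,*
$$\sup_{\mathcal P(\sigma)}\Pr\Big(|\tilde\beta_1-\beta_1(\tau)|\ge c\{(NT)^{-1/2}+(\eta_*/\log N)^r\}\Big)\ge\frac14.$$

*(c) If $\sigma\sqrt T\le N^{-\varrho}$ for some $\varrho>0$, then (b) also holds with the threshold $c_\varrho\,\sigma^r$, for some $c_\varrho>0$.*

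*Parts (b) and (c) remain true if $a_i$ is required to be independent of the covariates, symmetric about zero and, when $\sigma>0$, to have a smooth density. For fixed $T$ and $x_{it}$ ranging over the unit cube, they also remain true if $z_i$ is required to be the covariate history.*

The minimum in $\eta_*$ describes the compromise. An effect can be learned from the individual's own outcomes to accuracy $T^{-1/2}$, or from similar individuals to accuracy $\sigma+(NT)^{-s/(2s+d)}$. The unavoidable cost of heterogeneity is the better of these raised to the power $r$, up to logarithms. Knowing that $a_i$ is independent of the covariates does not change this.

**COROLLARY 1.** *Under the conditions of Theorem 3, fix $T\ge2$, $\tau\in I$ and a sequence $\sigma_N\in[0,1]$. An estimator of $\theta(\tau)$ that is root-$N$ consistent uniformly over $\mathcal P(\sigma_N)$ exists if and only if*
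$$s\ \ge\ \frac{d}{2(r-1)}\qquad\text{and}\qquad\sigma_N=O(N^{-1/(2r)}).$$
*If $s>d/(2(r-1))$ and $\sigma_N=o(N^{-1/(2r)})$, the estimator in Theorem 3(a) satisfies the conclusions of Theorem 2.*

At $r=2$ the condition $s\ge d/2$ is the $N^{-1/4}$ rule. Each further derivative weakens it. In Example 3, every $s>0$ and every $d$ are covered by taking $r$ large enough. By contrast, if $\sigma>0$ and $T$ are fixed, Theorem 3(b) shows that no estimator converges uniformly at a polynomial rate. This includes penalized estimators with any tuning parameter.

The gain beyond second order relies on the independence of the two ranks. To see this, take a binary $x_{it}$ and let $y_{it}=(1+x_{it})\zeta_{it}+a_i$, with independent $\zeta_{it}\sim\mathcal N(0,1)$ and $a_i\sim\mathcal N(0,\sigma^2)$. The same data arise with no individual effect, serially dependent ranks, and scales $\sqrt{1+\sigma^2}$ and $\sqrt{4+\sigma^2}$. The two slopes are
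$$\Phi^{-1}(\tau)\qquad\text{and}\qquad\big(\sqrt{4+\sigma^2}-\sqrt{1+\sigma^2}\big)\Phi^{-1}(\tau).$$
For $\tau\ne1/2$ they differ by order $\sigma^2$. An error of that order is therefore unavoidable if serial dependence is unrestricted.

## 4. Conclusions

In the linear quantile model with location-shift effects and independent ranks, a model for heterogeneity matters through its prediction error. Two periods are enough to reduce the cost of that error to its $r$-th power, and no estimator achieves a higher power. Shrinkage can help by improving the pilot, and the remaining error can then be corrected.

The upper and lower bounds differ in general by a power of $\log N$, although the root-$N$ condition is exact. We make no efficiency claim. The constants depend on $r$, and the choice of $r$ in finite samples is left open.

## Appendix A. Technical Appendix

The following are fixed throughout:

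- the numbers $r>1$, $s>0$, $d\ge1$ and $L\ge1$;
- nondegenerate compact intervals $I$ and $I^+$ in $(0,1)$, with $I\subset\operatorname{int}I^+$;
- a compact set $\mathcal V=\mathcal X\times\mathcal W$ on which the coordinates of $v$ are linearly independent and one coordinate of $w$ equals one.

Constants $c,C>0$ depend only on these and, where relevant, on $M$ and $\varepsilon$. The Hölder norm $\|f\|_r$ is the largest of $\sup|f^{(k)}|$, $0\le k\le q$, and the $(r-q)$-Hölder constant of $f^{(q)}$. The norm $\|g\|_s$ is defined likewise with partial derivatives.

### A.1. Some useful lemmas

**LEMMA 1.** *Let $e$ and $e^*$ be independent with finite moments of order $q$, let $\kappa_j$ be the cumulants of $e$, and let $\eta\in\mathbb R$. Then $EA_k(e+\eta)=\eta^k$ for $k\le q$, where $A_k$ is built from these cumulants. Moreover, with $R=e+\eta-\kappa_1$ and $R^*=e^*+\eta-Ee^*$,*
$$E\Big[R^{k-1}(R-R^*)-\sum_{j=2}^{k-1}\binom{k-1}{j-1}\kappa_jR^{k-j}\Big]=\kappa_k,\qquad2\le k\le q.$$

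*Proof.* As formal series modulo $\lambda^{q+1}$, $E\exp(\lambda(e+\eta))=\exp(\lambda\eta+\sum_j\kappa_j\lambda^j/j!)$. This gives the first claim. The cumulants of $R$ are $\eta,\kappa_2,\dots,\kappa_q$, so the moment–cumulant recursion reads
$$ER^k=\eta ER^{k-1}+\sum_{j=2}^k\binom{k-1}{j-1}\kappa_jER^{k-j}.$$
By independence, $\eta ER^{k-1}=E[R^*R^{k-1}]$. Rearranging gives the second claim. □

**LEMMA 2.** *If $\|f\|_r\le2L$ on $I$ and $\Delta=\sup_I|f|$, then $\max_{j\le k}\sup_I|f^{(j)}|\le C\Delta^{1-k/r}$ for $k\le q$.*

*Proof.* Assume $\Delta>0$. Each $\tau\in I$ lies in a subinterval of length $h=|I|(\Delta/2L)^{1/r}$. There the Taylor polynomial of degree $q$ at $\tau$ is bounded by $\Delta+Ch^r\le C\Delta$. Rescaling to the unit interval and using the equivalence of norms on polynomials gives $|f^{(j)}(\tau)|\le Ch^{-j}\Delta$. Since $h\le1$, this is at most $Ch^{-k}\Delta$. □

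**LEMMA 3.** *Let $K$ be a positive multiple of 4, let $B$ be Binomial$(K,1/2)$, and let $\nu>0$. Let $G_+$ and $G_-$ be the laws of $\nu(B-K/2)$ given that $B$ is even and odd, respectively.*

*(a) Both laws are symmetric, are supported in $[-K\nu/2,K\nu/2]$, and have $L^{4q}$ norm at most $C\nu\sqrt K$. They are carried by the even and the odd multiples of $\nu$, respectively.*

*(b) Let $\zeta_1,\dots,\zeta_m$ be i.i.d. $\mathcal N(0,1)$ and independent of $\alpha$. The laws of $(\alpha+\zeta_1,\dots,\alpha+\zeta_m)$ under $\alpha\sim G_+$ and $\alpha\sim G_-$ are within total variation distance $(\nu\sqrt{mK}/2)^K$.*

*Proof.* The map $B\mapsto K-B$ preserves parity, $K/2$ is even, and each parity has probability $1/2$. With Khintchine's inequality, this proves (a).

For (b), by sufficiency we need only compare the laws of the sample mean. Let $\phi_m$ be the $\mathcal N(0,1/m)$ density. The two densities differ by
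$$2^{1-K}\sum_{j=0}^K(-1)^j\binom Kj\phi_m\big(\cdot-\nu(j-K/2)\big).$$
The sum is a $K$-th finite difference, so its $L^1$ norm is at most $\nu^K\|\phi_m^{(K)}\|_1$. The $K$-th Hermite polynomial has Gaussian second moment $K!$, so $\|\phi_m^{(K)}\|_1\le m^{K/2}\sqrt{K!}\le(mK)^{K/2}$. Total variation is half the $L^1$ distance. □

**LEMMA 4.** *Let $0\le f\le L$ on $[-1,1]^d$ with $\int f\ge1/L$. Then $\int P^2f\ge c$ for every polynomial $P$ of degree at most $k$ with unit coefficient vector, where $c>0$ depends only on $L$, $d$ and $k$.*

*Proof.* We have $\sup_P\operatorname{Leb}\{|P|\le\epsilon\}\to0$ as $\epsilon\to0$. Otherwise, by compactness, a nonzero polynomial would vanish on a set of positive measure. Choose $\epsilon$ so that the supremum is at most $1/(2L^2)$. Then $\int P^2f\ge\epsilon^2/(2L)$. □

### A.2. Assumptions and proofs

**ASSUMPTION 1.** *Model (2.1) holds. The $u_{it}$ are i.i.d. uniform on $(0,1)$ and jointly independent of all the $(v_{it},z_i,\alpha_i)$.*

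**ASSUMPTION 2.** *The regressors lie in $\mathcal V$. For every $v\in\mathcal V$, $v'\theta(\cdot)$ is nondecreasing on $(0,1)$ and $v'\theta^{(1)}\ge1/L$ on $I^+$. Also $\|\theta\|_r\le L$ on $I^+$, $\int_0^1|\theta(u)|^{4q}du\le L$, and $\int_0^1\delta(u)\,du=0$.*

**ASSUMPTION 3.** *The $n$ disjoint pairs are chosen nonrandomly. The pilots are functions of the covariates and of outcomes that belong to none of these pairs.*

**ASSUMPTION 4.** *Equation (2.2) holds with $\|g\|_s\le L$ on $[0,1]^d$ and $E|a_i|^{4q}\le\sigma^{4q}$. Individuals are i.i.d. The matrices $E\mu(v_{it})\mu(v_{it})'$ and, for even $t$, $E(x_{it}-x_{i,t-1})(x_{it}-x_{i,t-1})'$ have eigenvalues at least $1/L$. The variable $z_i$ has a density bounded by $L$, and $\Pr(|z_i-z|_\infty\le h)\ge h^d/L$ for every $z$ in its support and $0<h\le1$.*

The last condition is a version of the strong density assumption of Audibert and Tsybakov (2007).

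**Proof of Theorem 1.** We condition on $\mathcal F$ and work on $\mathcal E_M$. The pairs are then independent, and the $v_{\ell t}$ and $\eta_\ell$ are constants. All $O_p$ terms are uniform under these conditions.

*Step 1: the expansion.* By Assumption 2 there is $c_0>0$ such that, for $\tau\in I$, the set $v'\theta(I^+)$ contains in its interior all points within $2c_0$ of $v'\theta(\tau)$. On that neighborhood $F(\cdot|v)$ is the inverse of $v'\theta(\cdot)$. It therefore has Hölder-$r$ norm at most $C$ and derivative at least $c$.

Taylor's theorem gives (2.3), with remainder at most $C|\eta|^r$, for $|\eta|\le c_0$. For $|\eta|>c_0$ the remainder is at most $1+C\sum_{k=1}^q|\eta|^k\le C|\eta|^r$. So (2.3) holds for all real $\eta$.

*Step 2: the stochastic terms.* Let $\mathcal G$ be the compact convex set of $\gamma$ with $|\gamma_k|\le L$ for all $k$ and $v'\gamma_1\ge1/L$ on $\mathcal V$. On $\mathcal G$, $D_k(v;\gamma)$ has bounded derivatives and depends only on $\gamma_1,\dots,\gamma_k$. By Lemma 1, $Em_\ell(\xi)=0$, and $S(Y,v;\gamma,\xi)$ has mean
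$$\bar S(\eta,v;\gamma)=\sum_{k=1}^q\frac{(-\eta)^k}{k!}D_k(v;\gamma).$$

Let $\Lambda_\ell=C(1+|Y_{\ell1}|+|Y_{\ell2}|+|\eta_\ell|)^q$, so that $n^{-1}\sum_\ell E\Lambda_\ell^4\le C$. This variable bounds $m_\ell$, $S$, $\bar S$ and their first two derivatives in the parameters, for $\gamma\in\mathcal G$ and cumulant parameters within distance one of $\xi$.

The error $\hat\xi_k-\xi_k$ is an inverse Gram matrix times the average of the $k$-th block of $m_\ell$, evaluated at $(\hat\xi_1,\dots,\hat\xi_{k-1},\xi_k)$. At the true $\xi$ that average is $O_p(n^{-1/2})$. Inserting the earlier estimates changes it by $O_p(\sum_{j<k}|\hat\xi_j-\xi_j|)$. By induction, $\hat\xi-\xi=O_p(n^{-1/2})$.

Put $U_n(\gamma)=\mathbb E_n\,v\{S(Y,v;\gamma,\xi)-\bar S(\eta,v;\gamma)\}$. We use symmetrization and Dudley's entropy bound, neither of which needs identical distributions (van der Vaart and Wellner 1996, Lemma 2.3.6 and Corollary 2.2.8). The summands are $C\Lambda_\ell$-Lipschitz in the finite-dimensional parameter $\gamma$. Hence, for $\gamma_0\in\mathcal G$ and $\epsilon>0$,
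$$E|U_n(\gamma_0)|\le Cn^{-1/2},\qquad E\sup_{\gamma\in\mathcal G,\,|\gamma-\gamma_0|\le\epsilon}|U_n(\gamma)-U_n(\gamma_0)|\le C\epsilon n^{-1/2}. \tag{A.1}$$
The same tools give the order $n^{-1/2}$ for the bounded VC class $\{v1(Y\le v'b)\}$. Together with the rate of $\hat\xi$, this shows that
$$Z_n:=\sup_b\big|\mathbb E_nv\{1(Y\le v'b)-F(v'b-\eta|v)\}\big|+\sup_{\gamma\in\mathcal G}\big|\mathbb E_nv\{S(Y,v;\gamma,\hat\xi)-\bar S(\eta,v;\gamma)\}\big|$$
is $O_p(n^{-1/2})$.

*Step 3: one iteration.* The rest of the proof is deterministic. Fix $\tau\in I$ and $\vartheta\in\Theta$, and let $\Delta=\sup_I|\vartheta-\theta|$. By Lemma 2 and Hölder's inequality,
$$\mathbb E_n\big|\bar S(\eta,v;\gamma(\vartheta,\tau))-\bar S(\eta,v;\gamma(\theta,\tau))\big|\le C\sum_{k=1}^q\bar\eta^{\,k}\Delta^{1-k/r}. \tag{A.2}$$
A subgradient of the objective in (2.5) is
$$G(b)=\mathbb E_nv\{1(Y\le v'b)-\tau-S(Y,v;\gamma(\vartheta,\tau),\hat\xi)\}.$$
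By (2.3) and (A.2), it differs from $\mathbb E_nv\{F(v'b-\eta|v)-F(v'\theta(\tau)-\eta|v)\}$ by at most
$$B_n=Z_n+C\bar\eta^{\,r}+C\sum_{k=1}^q\bar\eta^{\,k}\Delta^{1-k/r}.$$

Take $b=\theta(\tau)+h\omega$, with $|\omega|=1$ and $0<h\le h_1:=\min\{1,c_0/\sup_{\mathcal V}|v|\}$. Each term $v'\omega\{F(v'b-\eta|v)-F(v'\theta(\tau)-\eta|v)\}$ is nonnegative. It is at least $ch(v'\omega)^2$ when $|\eta|\le c_0$. The other pairs form a fraction of at most $(\bar\eta/c_0)^r$, and $\mathbb E_n(v'\omega)^2\ge1/M$.

It follows that, if $Z_n+\bar\eta$ is below a small constant $c_1$,
$$\omega'G(\theta(\tau)+h\omega)\ge ch-B_n\qquad\text{and}\qquad B_n<ch_1.$$
By convexity, the objective increases strictly along every ray from $\theta(\tau)$ beyond radius $B_n/c$. The constraint set is convex and contains $\theta(\tau)$, so $|b(\tau;\vartheta)-\theta(\tau)|\le B_n/c$.

Young's inequality gives $\bar\eta^{\,k}\Delta^{1-k/r}\le\epsilon\Delta+C_\epsilon\bar\eta^{\,r}$ for every $\epsilon>0$. Therefore
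$$\sup_{\tau\in I}|b(\tau;\vartheta)-\theta(\tau)|\le\Delta/4+C(Z_n+\bar\eta^{\,r}). \tag{A.3}$$
If $Z_n+\bar\eta\ge c_1$, (A.3) holds for large $C$ because its left side is bounded. So it holds in all cases, simultaneously for all $\vartheta\in\Theta$.

*Step 4: all iterations.* Let $\Delta_j=\sup_I|\vartheta_j-\theta|$. Since $\theta$ is feasible in (2.6), at grid points $|\vartheta_j-\theta|$ is at most twice the left side of (A.3) for $\vartheta_{j-1}$. Both functions are $L$-Lipschitz, so
$$\Delta_j\le\Delta_{j-1}/2+C(Z_n+\bar\eta^{\,r}+1/n).$$
After $\lceil\log_2n\rceil$ steps,
$$\sup_I|\hat\vartheta-\theta|\le C(Z_n+\bar\eta^{\,r}+1/n). \tag{A.4}$$
A last use of (A.3), with $Z_n=O_p(n^{-1/2})$, proves the theorem. □

**Proof of Theorem 2.** By conditioning and passing to subsequences, we may treat the covariates and the $\eta_\ell$ as a deterministic array in $\mathcal E_M$ with $\sqrt n\,\bar\eta^{\,r}\to0$. Let $\gamma_0=\gamma(\theta,\tau)$. The matrix $H=\mathbb E_n\,vv'D_1(v;\gamma_0)$ has eigenvalues in $[c,C]$, and we may assume that it converges.

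*Step 1: removing the pilot error.* A superscript $\circ$ denotes evaluation with $e$ in place of $Y$. For polynomials $P_\ell$ in $(Y_{\ell1},Y_{\ell2})$ of degree at most $q$ with bounded coefficients,
$$n^{-1}\sum_\ell E(P_\ell-P_\ell^\circ)^2\le Cn^{-1}\sum_\ell(\eta_\ell^2+\eta_\ell^{2q})\to0.$$
The limit follows by interpolation between $\bar\eta\to0$ and the bounded $4q$-th moment. Also,
$$E\big(1\{Y\le v'\theta(\tau)\}-1\{u\le\tau\}\big)^2\le C|\eta|.$$
Thus $Y$ can be replaced by $e$ at a cost $o_p(1)$, both in averages of such terms and in their centered sums scaled by $n^{-1/2}$.

Define $J=-n^{-1}\sum_\ell E\,\partial m_\ell^\circ(\xi)/\partial\xi'$ and $\Gamma=\mathbb E_n\,v\,E\,\partial S(e,v;\gamma_0,\xi)/\partial\xi'$. The matrix $J$ is bounded and block triangular, with the Gram matrices on its diagonal. Its inverse is therefore bounded. A Taylor expansion gives
$$\sqrt n(\hat\xi-\xi)=J^{-1}n^{-1/2}\sum_\ell m_\ell^\circ(\xi)+o_p(1).$$

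*Step 2: the estimated derivatives.* By (A.4), $\Delta:=\sup_I|\hat\vartheta-\theta|=O_p(n^{-1/2})$. Lemma 2 gives $\hat\gamma-\gamma_0=o_p(1)$, so (A.1) yields $U_n(\hat\gamma)-U_n(\gamma_0)=o_p(n^{-1/2})$. The $k$-th term in (A.2) is
$$o(n^{-k/(2r)})\,O_p(n^{-(1-k/r)/2})=o_p(n^{-1/2}).$$
Expanding also in $\hat\xi$,
$$\mathbb E_nv\hat S=\mathbb E_nvS(Y,v;\gamma_0,\xi)+\Gamma(\hat\xi-\xi)+o_p(n^{-1/2}). \tag{A.5}$$

By (2.3), the mean of $\mathbb E_nv\{1(Y\le v'\theta(\tau))-\tau-S(Y,v;\gamma_0,\xi)\}$ is $O(\bar\eta^{\,r})=o(n^{-1/2})$. Let $G$ be the subgradient of the previous proof at $\vartheta=\hat\vartheta$. Step 1 and (A.5) give
$$-H^{-1}\sqrt n\,G(\theta(\tau))=n^{-1/2}\sum_\ell\psi_\ell+o_p(1),$$
where
$$\psi_\ell=-H^{-1}\Big[\sum_tv_{\ell t}\big\{1(u_{\ell t}\le\tau)-\tau-S(e_{\ell t},v_{\ell t};\gamma_0,\xi)\big\}-\Gamma J^{-1}m_\ell^\circ(\xi)\Big]. \tag{A.6}$$

*Step 3: linearization.* Fix $\omega\in\mathbb R^p$. Moving from $\theta(\tau)$ to $\theta(\tau)+\omega/\sqrt n$ changes $n$ times the objective by
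$$\sqrt n\,\omega'G(\theta(\tau))+\sum_{\ell,t}\int_0^{v'\omega/\sqrt n}\big\{1(Y\le v'\theta(\tau)+h)-1(Y\le v'\theta(\tau))\big\}\,dh.$$
Each integral lies in $[0,Cn^{-1/2}]$. Pairs with $|\eta_\ell|>c_0$ thus contribute $O(\sqrt n\,\bar\eta^{\,r})=o(1)$. For the others, the density in Step 1 of the previous proof is uniformly Hölder continuous, and $\bar\eta\to0$. So the sum has mean $\omega'H\omega/2+o(1)$. Its variance is at most $Cn^{-1/2}$ times its mean.

Hjort and Pollard (1993, Basic Corollary) show the following. If a convex function equals $\omega'V_n+\omega'H\omega/2+o_p(1)$ pointwise, with $V_n=O_p(1)$ and $H$ positive definite, then its minimizer is $-H^{-1}V_n+o_p(1)$. The constraint in (2.5) is slack near $\theta(\tau)$, so the linear representation follows.

*Step 4: studentization.* Let $\Omega=n^{-1}\sum_\ell E\psi_\ell\psi_\ell'$. The $\psi_\ell$ have bounded fourth moments. Given $e_{\ell2}$, the variable $\omega'\psi_\ell$ is a polynomial of degree at most $q$ in $e_{\ell1}$ plus a step of size $|\omega'H^{-1}v_{\ell1}|$. The density of $e_{\ell1}$ is at least $c$ within $2c_0$ of the step. On that interval a unit step has positive $L^2$ distance from the polynomials of degree at most $q$. Hence
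$$\operatorname{Var}(\omega'\psi_\ell)\ge c(\omega'H^{-1}v_{\ell1})^2,$$
and likewise for $t=2$. Averaging shows that the eigenvalues of $\Omega$ lie in $[c,C]$. Lyapunov's central limit theorem therefore applies.

Finally, $\hat H-H$, $\hat\Gamma-\Gamma$ and $\hat J-J$ are $o_p(1)$ by Step 1, the envelope $\Lambda_\ell$ and the consistency of $(\hat\gamma,\hat\xi)$. For every $\epsilon>0$,
$$|1\{Y\le v'\hat\theta(\tau)\}-1\{u\le\tau\}|\le1\{|e-v'\theta(\tau)|\le2\epsilon\}+1\{|\eta|>\epsilon\}+1\{|v'(\hat\theta(\tau)-\theta(\tau))|>\epsilon\}.$$
The average of the right side is at most $C\epsilon+o_p(1)$. It follows that $n^{-1}\sum_\ell|\hat\psi_\ell-\psi_\ell|^2=o_p(1)$. The law of large numbers then gives $\hat\Omega-\Omega=o_p(1)$. □

**Proof of Theorem 3(a).** Split each individual's periods into $T_1=\lfloor T/2\rfloor$ consecutive pairs. Reserve the first $\lfloor N/2\rfloor$ individuals for training. For each other individual, hold out the first $\lfloor T_1/2\rfloor$ pairs and use the rest for estimation. Then $n\ge NT/10$, and at least $T/4$ periods are held out when $T\ge4$.

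The Gram matrices are averages over i.i.d. individuals of bounded matrices. Their eigenvalues therefore exceed $1/(2L)$ with probability tending to one as $N\to\infty$, uniformly in $T$.

Least squares in differences on the training pairs gives $\tilde\xi_1=\xi_1+O_p((NT)^{-1/2})$. The pilots below are linear in $y_{it}-x_{it}'\tilde\xi_1$, with weights of bounded $\ell_1$ norm. Replacing $\tilde\xi_1$ by $\xi_1$ changes them uniformly by $O_p((NT)^{-1/2})=O_p(\eta_*)$. We may thus work with $y_{it}-x_{it}'\xi_1=\alpha_i+\tilde e_{it}$. Given the covariates and effects, the $\tilde e_{it}$ are independent and centered, with bounded $4q$-th moments.

*The individual pilot* is the mean over the held-out periods, or zero if $T\le3$. By the Marcinkiewicz–Zygmund inequality, its error has conditional $L^{4q}$ norm at most $CT^{-1/2}(1+|a_i|)$. The factor $1+|a_i|$ covers the case $T\le3$.

*The regression pilot* uses $h=(NT)^{-1/(2s+d)}$. Fit a polynomial of degree $\lceil s\rceil-1$ in $(z_j-z_i)/h$ to the time averages of the training individuals with $|z_j-z_i|_\infty\le h$. Use the fitted intercept if the Gram matrix, divided by $Nh^d$, has eigenvalues in $[c,C]$. Otherwise use the individual pilot.

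By Lemma 4 and Bernstein's inequality, $c$ and $C$ can be chosen so that, given individual $i$, the second case has probability at most $Ce^{-cNh^d}\le C(Nh^d)^{-2q}$. That case contributes at most $C(TNh^d)^{-2q}=Ch^{4qs}$ to the $4q$-th moment of the error.

In the first case the weights $\omega_{ij}$ reproduce polynomials of the fitted degree. At most $CNh^d$ of them are nonzero, and $|\omega_{ij}|\le C(Nh^d)^{-1}1\{|z_j-z_i|_\infty\le h\}$. The error is
$$\Big\{\sum_j\omega_{ij}g(z_j)-g(z_i)\Big\}+\sum_j\omega_{ij}T^{-1}\sum_t\tilde e_{jt}+\sum_j\omega_{ij}a_j-a_i.$$
The first term is $O(h^s)$. The second has $L^{4q}$ norm at most $C(TNh^d)^{-1/2}=Ch^s$. For the third, Jensen's inequality gives
$$\Big|\sum_j\omega_{ij}a_j\Big|^{4q}\le C(Nh^d)^{-1}\sum_j|a_j|^{4q}1\{|z_j-z_i|_\infty\le h\}.$$
This has mean at most $C\sigma^{4q}$, because $z_i$ is independent of the training sample and has a bounded density. The regression pilot thus has $L^{4q}$ error at most $C(h^s+\sigma)$.

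Use the pilot with the smaller bound. By Markov's inequality,
$$n^{-1}\sum_\ell|\eta_\ell|^{4q}=O_p(\eta_*^{4q}). \tag{A.7}$$
Since $\eta_*\le1$ and $r\le4q$, the event $\mathcal E_M$ has high probability for large $M$, and $\bar\eta=O_p(\eta_*)$. Theorem 1 completes the proof. □

**Proof of Theorem 3(b) and (c).** We use the two-point principle. Suppose two mixtures of models in the class are within total variation distance $1/2$, and $\beta_1(\tau)$ is constant within each, with values $2\Delta$ apart. Then the worst-case probability of an error of at least $\Delta$ is at least $1/4$.

Let the $x_{it}$ be i.i.d. with support $\mathcal X$, let $w_i$ have support $\mathcal W$, and let these and $z_i$ be independent. The rank conditions hold for large $L$. Unless stated otherwise, $z_i$ is uniform.

*The alternatives.* Let $\iota_0$ and $\iota_1$ be the unit vectors for the intercept and for the regressor $x_1$. For $0<\nu\le1$, define
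$$f_\nu(\zeta)=c_2\nu^r\cos\big(\pi(\zeta-\Phi^{-1}(\tau))/\nu\big),\qquad\theta_\pm(u)=\Phi^{-1}(u)\,\iota_0\pm f_\nu(\Phi^{-1}(u))\,\iota_1.$$
Choose $c_2>0$ with $c_2\pi\sup|x_1|\le1/2$. Then $1\pm x_1f_\nu^{(1)}\ge1/2$ and $\|f_\nu\|_r\le C$. So $\theta_\pm$ satisfy Assumption 2 for large $L$, uniformly in $\nu$. Their slopes at $\tau$ are $\pm c_2\nu^r$.

Pair $\theta_+$ with effects drawn from $G_+$ and $\theta_-$ with effects drawn from $G_-$. A shift by an even multiple of $\nu$ preserves $f_\nu$, and a shift by an odd multiple changes its sign. Hence, with $\zeta_{it}=\Phi^{-1}(u_{it})$, in *both* cases
$$y_{it}=(\alpha_i+\zeta_{it})+x_{it,1}\,f_\nu(\alpha_i+\zeta_{it}).$$
The data are thus the same function of the covariates and the sums $\alpha_i+\zeta_{it}$ under both hypotheses.

Suppose that, given the covariates, the observations form at most $N$ clusters of size at most $m$, with one independent effect per cluster. By Lemma 3, the conditional total variation distance is at most
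$$N(\nu\sqrt{mK}/2)^K. \tag{A.8}$$
For (b), take $K=4\lceil\log N\rceil$. Then (A.8) is at most $1/4$ whenever $\nu^2mK\le1$.

*The residual effect.* For $\sigma>0$, let $g=0$, let the $a_i$ be i.i.d. $G_\pm$, and take $\nu=c\min\{\sigma,T^{-1/2}\}/\sqrt K$. For small $c$, Lemma 3(a) bounds the $L^{4q}$ norm of $a_i$ by $\sigma/2$. Here $m=T$, so $\nu^2mK\le1$. This gives the lower bound
$$c\big(\min\{\sigma,T^{-1/2}\}/\sqrt{\log N}\big)^r. \tag{A.9}$$
If $\sigma\sqrt T\le N^{-\varrho}$, take instead $K=4\lceil1/\varrho\rceil$ and $\nu=c\sigma/\sqrt K$. Then (A.8) is at most $N^{-3}$, and the bound is $c_\varrho\sigma^r$. This proves (c).

*The correlated effect.* Let $a_i=0$. Define $h_0$ by $h_0^s=\min\{T^{-1/2},(NT)^{-s/(2s+d)}\}$, and let $h=1/\lceil1/h_0\rceil\in[h_0/2,h_0]$. Divide $[0,1]^d$ into cubes $Q$ of side $h$ with centers $z_Q$. Let $z_i$ be uniform on the union of the concentric cubes of side $h/2$. Its density is at most $2^d$. A sup-norm ball of radius $h'\le1$ centered in its support has probability at least $(h'/4)^d$. So the design satisfies Assumption 4.

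Let $\varphi$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/4,1/4]^d$. Set
$$g(z)=\sum_Q\alpha_Q\,\varphi((z-z_Q)/h),\qquad\alpha_Q\ \text{i.i.d.}\ G_\pm,\qquad\nu=ch^s/K.$$
Every realization has $\|g\|_s\le CK\nu h^{-s}\le L$ for small $c$. All individuals in a cube share one effect.

By Chernoff's inequality and a union bound over individuals, with probability at least $3/4$ no cube holds more than $C(Nh^d+\log N)$ of them. On that event,
$$h^{2s}m\le C(NTh^{2s+d}+Th^{2s}\log N)\le CK.$$
Thus $\nu^2mK\le1$ for small $c$, and the unconditional total variation distance is at most $1/2$. This gives the lower bound
$$c\,(h_0^s/\log N)^r. \tag{A.10}$$

*The parametric term.* With $\alpha_i=0$, compare $\Phi^{-1}(u)\iota_0$ with $\Phi^{-1}(u)\iota_0+c(NT)^{-1/2}\iota_1$. The Kullback–Leibler divergence is at most $Cc^2$. Pinsker's inequality gives the lower bound $c(NT)^{-1/2}$.

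Since $\eta_*\le\min\{\sigma,T^{-1/2}\}+h_0^s$, the largest of this bound, (A.9) and (A.10) yields (b).

*The restricted classes.* In every construction, $a_i$ is symmetric and independent of the covariates. Adding an independent $\mathcal N(0,c^2\sigma^2)$ variable to each $a_i$ gives it a smooth density and respects the moment bound. This applies the same randomization to the data under both hypotheses, so it cannot increase total variation.

Finally, suppose $z_i$ is the covariate history, and give it the same laws as above. These are product laws, so the $x_{it}$ are i.i.d. with a uniformly bounded density. The rank conditions follow from Lemma 4, applied in $x$ for each $w$. The rest of the argument is conditional on the covariates and is unchanged. □

**Proof of Corollary 1.** The inequality $s\ge d/(2(r-1))$ is equivalent to $rs/(2s+d)\ge1/2$. Under the two conditions $\eta_*^r=O(N^{-1/2})$, so Theorem 3(a) gives sufficiency.

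If $rs/(2s+d)<1/2$, then $\sqrt N(\eta_*/\log N)^r\to\infty$, and Theorem 3(b) rules out root-$N$ estimation. Suppose instead that $\sigma_NN^{1/(2r)}\to\infty$ along a subsequence. Put $\tilde\sigma_N=\min\{\sigma_N,N^{-1/(4r)}\}$, so that $\mathcal P(\tilde\sigma_N)\subset\mathcal P(\sigma_N)$. For large $N$, Theorem 3(c) applies with $\varrho=1/(8r)$, and $\sqrt N\,\tilde\sigma_N^r\to\infty$ along the subsequence. This proves necessity.

Under the strict conditions, $\eta_*=o(N^{-1/(2r)})$. Then (A.7) and the convergence of the Gram matrices verify the hypotheses of Theorem 2. □
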